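# Worst-Case Throughput of Memoryless Handover Policies With and Without a Load Broadcast

Claude

*Autonomous unpublished manuscript*

***Abstract*—Learned handover (HO) policies are often memoryless: a user equipment (UE) acts on its current measurements, its serving cell and a broadcast of the cell loads. We ask what fraction of the long-run throughput attainable with unlimited memory such policies can guarantee. We consider $N$ UEs and $M$ cells. Link rates are i.i.d. over time given a hidden site and may be arbitrarily correlated across links. An HO slot carries no data, and power sharing is neglected. Without the broadcast, the worst-case fraction is exactly $2/(1+\sqrt M)$ for policies that treat all cells alike, and $\Theta(1/\sqrt{\ln M})$ for general policies. With $K\le\ln M$ internal states it is $\Theta(\sqrt{K/\ln M})$. With the broadcast, one UE can act as a timer for the others, and the fraction is $1-\Theta(1/N)$ when $M/\ln M\ge N^3$. The upper bound in this last result also holds for centralized memoryless control. The worst cases use correlated blockage.**

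***Index Terms*—Handover, memoryless policy, finite memory, load broadcast, mmWave, Markov chain.**

## I. INTRODUCTION

A millimeter-wave link alternates between line-of-sight (LOS) and blocked states, so one measurement says little about its average rate. The 3GPP handover (HO) procedure therefore filters measurements and applies a time-to-trigger [2]. Both mechanisms need memory.

Guo *et al.* [1] replace this procedure by a feed-forward policy trained with multi-agent proximal policy optimization. A user equipment (UE) observes its current measurements, its serving cell, and the number of UEs in every cell. Its own past is thus visible to it only through the cell it occupies. This restriction limits every training algorithm, but to our knowledge its cost has not been determined.

Related questions have been studied in statistics. Hellman and Cover [3] found the least error of a time-invariant finite-state test of two hypotheses. Multiple hypotheses are considered in [4], and [6] surveys the area. Berg *et al.* [5] showed that testing uniformity on $M$ letters at distance $\varepsilon$ takes $O(M\log M/\varepsilon)$ and $\Omega(M+1/\varepsilon)$ states. An external clock is known to reduce the memory needed [7]–[9]. In reinforcement learning, memoryless policies may need randomization [10], and actions can write to an external memory [11].

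These results leave our question open for two reasons. Firstly, the cell in which a UE stores information is also the cell that serves it, so memory is paid for in throughput. Secondly, a policy with $M$ cells already has $M$ states, and at this size the lower bounds of [3], [5] do not force a vanishing throughput ratio.

We study the worst-case ratio between the best memoryless policy and the best policy with unlimited memory. Rates are i.i.d. given a hidden site, HO slots carry no data, and power sharing is neglected. Our contributions are as follows:

- Firstly, for policies that treat all cells alike and ignore the loads, the ratio is exactly $2/(1+\sqrt M)$.
- Secondly, using cell identities raises the ratio to $\Theta(1/\sqrt{\ln M})$. With $K\le\ln M$ internal states it is $\Theta(\sqrt{K/\ln M})$. The policy uses some cells as counters shared by groups of other cells. The converse covers all randomized, possibly nonreversible, policies.
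- Thirdly, the load broadcast raises the ratio to at least $1-1/N-7(\ln M/M)^{1/3}$. For large $M$, two UEs that never compete for a resource thus gain a factor of order $\sqrt{\ln M}$ in the worst case by seeing the loads.
- Finally, even a centralized memoryless controller has ratio at most $1-1/(24N)$. Giving up one UE is therefore order-optimal when $M/\ln M\ge N^3$.

Section II collects facts on Markov chains. Sections III and IV give the model and the problem. Section V derives the ratios, Section VI discusses their scope, and Section VII concludes.

## II. MARKOV CHAIN BACKGROUNDS

**Stationary laws:** Irreducible rates $q(a,b)\ge0$, $a\ne b$, on $n$ states have a unique stationary law $p$, which satisfies

$$p(b)\sum_{c\ne b}q(b,c)=\sum_{a\ne b}p(a)q(a,b).\tag{1}$$

For a transition matrix $P$ and an initial law $\nu$, the discounted occupancy $(1-\gamma)\sum_{t\ge0}\gamma^t\nu P^t$ is stationary for the rates

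$$\gamma P(a,b)+(1-\gamma)\nu(b).\tag{2}$$

**Resistances:** Let $\delta_a$ be the unit vector of state $a$. For each ordered pair $e=(a_e,b_e)$ of distinct states, put $\chi_e=\delta_{a_e}-\delta_{b_e}$ and $\phi_e=p(a_e)q(e)$. Let

$$L=\sum_e\phi_e\chi_e\delta_{a_e}^{\top}.$$

By (1),

$$(Lh)(v)=\sum_{a\ne v}\phi_{(a,v)}\big(h(v)-h(a)\big),\qquad L_s:=\frac{L+L^\top}2=\frac12\sum_e\phi_e\chi_e\chi_e^\top .$$

Both matrices have the constants as kernel and the zero-sum vectors as range. Let $g_e$ solve $Lg_e=\chi_e$, and define

$$R_e=g_e(a_e)-g_e(b_e)=g_e^\top L_sg_e>0.$$

The next lemma is a known nonreversible form of Foster's theorem (see [13], [15]).

**Lemma 1:** $\sum_e\phi_eR_e\le2(n-1)$.

*Proof:* Let $L_s^+$ be the pseudoinverse. By Cauchy–Schwarz, $R_e^2=(\chi_e^\top g_e)^2\le(\chi_e^\top L_s^+\chi_e)R_e$. Hence the sum is at most $\operatorname{tr}(2L_s^+L_s)=2(n-1)$. ∎

**Power means:** For $s_1,\dots,s_B\ge0$, not all zero, and $\ell\ge1$, Jensen's inequality gives

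$$\frac{\sum_is_i^{\ell+1}}{\sum_is_i^{\ell}}\ge\Big(\frac1B\sum_is_i^\ell\Big)^{1/\ell}\ge B^{-1/\ell}\max_is_i.\tag{3}$$

## III. SYSTEM MODEL AND PROPAGATION MODEL

### A. System Model

There are $N$ UEs and $M\ge2$ cells, and $[M]=\{1,\dots,M\}$. In slot $t$, UE $u$ is served by cell $b_t^u$. As in the simulations of [1], an HO interrupts the whole slot.

We neglect power sharing, which is a high-SNR idealization. If a small cell divides half of its power equally, as in [1], sharing lowers a UE's spectral efficiency by at most $\log_2(2N)$ bits.

### B. Propagation Model

Let $x_t^u(m)\in[0,1]$ be the normalized rate that cell $m$ offers UE $u$ in slot $t$. A hidden *site* is drawn once from a finitely supported prior. It represents local conditions, such as LOS probabilities. Given the site, the arrays $x_t=(x_t^u(m))_{u,m}$ are i.i.d. over $t$, with means $\mu_m^u$. Their joint law across links is arbitrary.

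An *environment* consists of the prior and these conditional laws. A policy may be designed for the environment, but it does not observe the site.

## IV. PROBLEM FORMULATION

### A. Action and Observation

UE $u$ chooses $b_t^u$, possibly at random, using a time-invariant rule. Let $U_t$ be the vector of cell loads after slot $t-1$. We compare four classes.

- $\mathcal P_K$: each UE observes $(x_t^u,b_{t-1}^u)$ and keeps an internal variable with $K$ values. The case $K=1$ is memoryless.
- $\mathcal P_{\rm sym}$: policies in $\mathcal P_1$ that are equivariant under permutations of the cells.
- $\mathcal P_{\rm load}$: each UE observes $(x_t^u,U_t,b_{t-1}^u)$ and has no internal variable. This is the class of [1].
- $\mathcal P_{\rm cen}$: one controller chooses all cells from $x_t$ and all serving cells. This class contains $\mathcal P_{\rm load}$.

The initial state has an arbitrary law $\nu$, independent of the site and the rates.

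### B. Reward

For an HO penalty $\beta\ge0$, the reward is

$$r_t=\sum_u\Big(x_t^u(b_t^u)\mathbb 1\{b_t^u=b_{t-1}^u\}-\beta\,\mathbb 1\{b_t^u\ne b_{t-1}^u\}\Big).$$

Let $\eta_\gamma=(1-\gamma)\mathbb E\sum_{t\ge1}\gamma^{t-1}r_t$ and $\eta=\lim_{\gamma\uparrow1}\eta_\gamma$. For the classes above, $\eta$ is the long-run average reward. Since $x_t$ is independent of the past given the site,

$$\mathbb E\,r_t\le\sum_u\mathbb E\,\mu^u_{b^u_{t-1}}.\tag{4}$$

With unlimited memory, the optimum is therefore

$$\eta^*=\sum_u\mathbb E\max_m\mu_m^u.$$

It is attained by moving to the empirically best cell at times $2,4,8,\dots$.

### C. Problem Formulation

We seek

$$\rho(\mathcal P)=\inf_{\text{environments with }\eta^*>0}\ \sup_{\pi\in\mathcal P}\frac{\eta(\pi)}{\eta^*}.$$

For $\mathcal P_K$ and $\mathcal P_{\rm sym}$ it suffices to take $N=1$: lower bounds apply to each UE separately, and upper bounds extend by using independent copies.

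We prove all upper bounds for every $\gamma<1$. Since $\eta_\gamma$ is continuous in $\nu$, we may assume there that $\nu$ has full support.

## V. THROUGHPUT RATIOS OF MEMORYLESS POLICIES

For one UE and $z>0$, define the environment $\mathcal E_z$ as follows. The site $j$ is uniform on $[M]$. In each slot exactly one cell $y$ is in LOS and has rate one, while the others have rate zero. The law of $y$ is

$$\Pr(y=m\mid j)=\frac{1+z\mathbb 1\{m=j\}}{M+z}.$$

Let $Q$ be the discounted occupancy of cell $j$ at site $j$, averaged over $j$. By (4),

$$\frac{\eta_\gamma}{\eta^*}\le\frac{1+zQ}{1+z}.\tag{5}$$

### A. Cell-Symmetric Policies

**Proposition 1:** $\rho(\mathcal P_{\rm sym})=2/(1+\sqrt M)$.

*Proof:* Let the UE move to each other cell $m$ with probability $\theta x_t(m)$. The stationary law is proportional to $\mu$, so the reward tends to $\sum\mu_m^2/\sum\mu_m$ as $\theta\to0$.

Normalize $\max_m\mu_m=1$ and put $c=1/(1+\sqrt M)$. Apply $\mu_m^2\ge2c\mu_m-c^2$ to all cells but one maximizer. Since $1-(M-1)c^2=2c$, we obtain $\sum\mu_m^2\ge2c\sum\mu_m$.

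For the converse, use $\mathcal E_z$. By symmetry the return does not depend on $\nu$, so take $\nu$ uniform. At site $j$, the rates (2) from the other cells into $j$ have a common value $q_{\rm in}$, and the reverse rates have a common value $q_{\rm out}$. Transposing $j$ with another cell changes each probability $\Pr(y\mid j)$ by a factor of at most $1+z$. Hence $q_{\rm in}\le(1+z)q_{\rm out}$, and (1) gives $Q\le(1+z)/(M+z)$. Taking $z=\sqrt M$ in (5) completes the proof. ∎

### B. General Policies Without the Broadcast

An asymmetric policy can read its serving cell as the value of a counter. To limit what this achieves, we need a perturbation bound. Entrywise bounds in terms of hitting probabilities appear in [14]. The following one holds for increases of any size and uses only the unperturbed resistances, so Lemma 1 applies to it.

**Lemma 2:** Let $q$ be irreducible with stationary law $p$. Let $d\ge0$, and let $p'$ be stationary for $q+d$. Then, for every state $v$,

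$$p'(v)\le p(v)\exp\Big(2\mathrm e\sum_ep(a_e)d(e)R_e\Big),$$

where $\mathrm e$ is Euler's number.

*Proof:* See the Appendix.

**Theorem 1:** For $1\le K\le\ln M$ and every $\beta\ge0$,

$$\frac1{20}\sqrt{\frac K{\ln M}}\le\rho(\mathcal P_K)\le10\sqrt{\frac K{\ln M}}.$$

*Proof:* Write $\lambda=K/\ln M$. The UE has $MK$ states, each consisting of a cell and an internal value.

*1) Upper bound:* In $\mathcal E_z$, let $W(a,b\mid y)$ be the policy's transition kernel. By (2), the discounted occupancy $p_j$ at site $j$ is stationary for $q+d_j$, where

$$q(a,b)=(1-\gamma)\nu(b)+\frac\gamma{M+z}\sum_yW(a,b\mid y),\qquad d_j(a,b)=\frac{\gamma z}{M+z}W(a,b\mid j).$$

Let $p$ be stationary for $q$. Lemma 2 gives $p_j\le p\exp(\Lambda_j)$, with $\Lambda_j=2\mathrm e\sum_ep(a_e)d_j(e)R_e$. Since $\sum_jd_j\le zq$, Lemma 1 gives

$$\sum_j\Lambda_j\le4\mathrm e\,zMK\le11zMK.$$

Thus at most $22z\lambda M$ sites have $\Lambda_j>\frac12\ln M$. At every other site, $p_j(\text{cell }j)\le\sqrt M\,p(\text{cell }j)$, and these bounds sum to at most $\sqrt M$. Therefore

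$$Q\le22z\lambda+M^{-1/2}.$$

Take $z=(22\lambda)^{-1/2}$. As $\ln M\le M/\mathrm e$, we have $M^{-1/2}\le\sqrt{\lambda/\mathrm e}$. Now (5) yields

$$\frac{\eta_\gamma}{\eta^*}\le\frac1z+Q\le\big(2\sqrt{22}+\mathrm e^{-1/2}\big)\sqrt\lambda<10\sqrt\lambda.$$

*2) Construction:* Set

$$k=\lceil\ln M\rceil-1,\qquad G=\lfloor\lambda^{-1/2}\rfloor,\qquad B=\lfloor M\lambda/2\rfloor.$$

These integers are positive, and $k,G\le\ln M$. Hence

$$B(k+G)\le MK,\qquad \alpha:=\frac{BG}M\in\Big[\frac{\sqrt\lambda}8,\frac12\Big].$$

Choose disjoint groups $\mathcal G_1,\dots,\mathcal G_B$ of $G$ cells each. For every cell $m$ in a group, designate one state with serving cell $m$ as *leaf* $m$. Designate $Bk$ other states as *nodes* $(i,h)$, $i\in[B]$, $h\in[k]$. The nodes of group $i$ form a counter of the kind used in [3], shared by the whole group.

Put $S_i=\sum_{m\in\mathcal G_i}x_t(m)$. For small $\theta>0$, use these transition probabilities:

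- from $(i',1)$ to $(i,1)$, for $i\ne i'$: $\theta S_i$;
- from $(i,h)$ to $(i,h+1)$: $\theta S_i$, and in reverse: $\theta^2$;
- from $(i,k)$ to leaf $m\in\mathcal G_i$: $\theta x_t(m)$, and in reverse: $\theta^2$.

Otherwise the state is kept. Unused states move to $(1,1)$.

Fix a site and let $s_i=\sum_{m\in\mathcal G_i}\mu_m$. If some $s_i>0$, the chain has a unique closed class. Detailed balance holds with weight $s_i^h\theta^{1-h}$ on node $(i,h)$ and weight $s_i^k\mu_m\theta^{-k}$ on leaf $m\in\mathcal G_i$. As $\theta\to0$, the stationary law concentrates on the leaves and the HO frequency vanishes. The reward tends to

$$V=\frac{\sum_is_i^k\sum_{m\in\mathcal G_i}\mu_m^2}{\sum_is_i^{k+1}}.\tag{6}$$

If all $s_i$ vanish, the limit is nonnegative and we put $V=0$. Using $\sum_{m\in\mathcal G_i}\mu_m^2\ge s_i^2/G$ and (3) with $\ell=k+1\ge\ln M$, we get

$$V\ge\frac{\max_is_i}{\mathrm eG}.\tag{7}$$

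*3) Choice of groups:* Fix a site with a best cell $m^*$ of positive mean. By homogeneity of (6), assume $\mu_{m^*}=1$.

Generate uniformly random groups in two stages. First fill all $BG$ positions uniformly with distinct cells other than $m^*$. Then, with probability $\alpha$, replace the occupant of a uniform position by $m^*$. Condition on the first stage.

Suppose some group sum is at least $1/\mathrm e$. With probability at least $1/2$ there is no replacement, so (7) gives

$$\mathbb EV\ge\frac{\sqrt\lambda}{2\mathrm e^2}>\frac{\sqrt\lambda}{20}.$$

Suppose instead that all group sums are below $1/\mathrm e$. After a replacement, the group of $m^*$ has sum $s\in[1,1+1/\mathrm e]$. The other groups contribute at most $B\mathrm e^{-(k+1)}\le1$ to the denominator of (6). Hence $V\ge s^k/(s^{k+1}+1)\ge1/(2+1/\mathrm e)$, and

$$\mathbb EV\ge\frac\alpha{2+1/\mathrm e}>\frac{\sqrt\lambda}{20}.$$

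So random groups earn at least $(\sqrt\lambda/20)\max_m\mu_m$ on average at every site. Averaging over sites, some fixed choice of groups earns at least $(\sqrt\lambda/20)\eta^*$ as $\theta\to0$. ∎

The square root balances two losses. Only a fraction of order $\lambda G$ of the cells can be leaves, while a shared counter can overrate a group's cells by a factor $G$.

### C. Policies With the Load Broadcast

Cover [7] and Koplowitz [8] showed that a clock lets a small machine test long runs of samples. Policies in $\mathcal P_{\rm load}$ have no clock, but one UE can display a clock through the loads.

**Theorem 2:** For all $N\ge1$, $M\ge2$ and $\beta\ge0$,

$$1-\frac1N-7\Big(\frac{\ln M}M\Big)^{1/3}\le\rho(\mathcal P_{\rm load})\le\rho(\mathcal P_{\rm cen})\le1-\frac1{24N}.$$

In particular, if $M/\ln M\ge N^3$, both losses $1-\rho$ lie between $1/(24N)$ and $8/N$.

*Proof:* *1) Lower bound:* Put $\varepsilon=(\ln M/M)^{1/3}$. We may assume $\varepsilon<1/7$, since otherwise the bound is trivial. Let

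$$k=\lceil\varepsilon^{-1}\ln M\rceil,\qquad B=\lceil1/\varepsilon\rceil,\qquad G=\lceil\varepsilon M\rceil.$$

Reserve a *rest* cell, *clock* cells $c(i,h)$ for $i\in[B]$ and $h\in[k]$, a *waiting* cell, and $G$ *scratch* cells. Since $Bk\le4\varepsilon M$ and $G+2\le2\varepsilon M$, at most $6\varepsilon M$ cells are reserved. The remaining cells are *candidates*. Give them distinct addresses $m(i,l)$ with $(i,l)\in[B]\times[G]$, and assign rate zero to unused addresses.

The UE with the smallest $\mathbb E\max_m\mu_m^u$ is the timer. From the rest cell it starts a round with probability $\theta$. It then picks $i$ uniformly, visits $c(i,1),\dots,c(i,k)$ in consecutive slots, and returns to rest. From any other cell it moves to rest.

No other UE ever chooses the rest cell or a clock cell. From the second slot on, they can therefore read the timer's position from $U_t$. Each of them follows these rules.

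- In the waiting cell, on reading $c(i,1)$, pick $l$ uniformly. Move to scratch cell $l$ with probability $x_t^u(m(i,l))$.
- In scratch cell $l$, on reading $c(i,h)$ with $h\ge2$, pass with probability $x_t^u(m(i,l))$. On passing, stay if $h<k$ and move to $m(i,l)$ if $h=k$.
- In a candidate cell, stay, except that on reading the rest cell, move to the waiting cell with probability $\theta^2$.
- In every other case, choose the waiting cell.

Fix a site and a UE other than the timer, and suppose that some candidate has positive mean. A round that begins with this UE waiting ends in candidate $m$ with probability $\mu_m^k/(BG)$. Sojourn times have the same law at all candidates, with mean at least $\theta^{-2}$. The mean time between sojourns is $O(1/\theta)$.

As $\theta\to0$, the fraction of time at $m$ thus tends to $\mu_m^k/\sum_{m'}\mu_{m'}^k$, summed over candidates. The HO frequency of every UE, including the timer, is $O(\theta)$. By (3), the limiting reward of our UE is at least $M^{-1/k}\ge1-\varepsilon$ times its largest candidate mean. This also holds when that mean is zero.

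Under a uniformly random assignment of roles to cells, a given best cell is a candidate with probability at least $1-6\varepsilon$. Some fixed assignment therefore earns, in the limit, at least

$$(1-1/N)(1-6\varepsilon)(1-\varepsilon)\,\eta^*\ge(1-1/N-7\varepsilon)\,\eta^*.$$

*2) Upper bound:* We use a rank argument, in the spirit of the dimension count in [5]. Let the site $J$ be uniform on $[M]^N$. In each slot exactly one link has rate one and the others have rate zero. Link $(u,m)$ is selected with probability

$$\frac{1+\mathbb 1\{m=J_u\}}{N(M+1)}.$$

The controller's state is the vector of serving cells, which also lies in $[M]^N$. Let $p_J$ be its discounted occupancy at site $J$. The rates (2) satisfy $q\le q_J\le2q$ for some positive $q$ that does not depend on $J$. Define $T(b,b)=0$ and $T(a,b)=q(a,b)/\sum_{c\ne b}q(b,c)$ for $a\ne b$. By (1),

$$\tfrac12p_J(b)\le(p_JT)(b)\le2p_J(b).\tag{8}$$

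Let $\mathcal F=\{J:p_J(J)\ge5/6\}$. For distinct $a,J\in\mathcal F$, (8) gives

$$\tfrac56T(a,J)\le(p_aT)(J)\le2p_a(J)\le\tfrac13,$$

so $T(a,J)\le2/5$. Consider the matrix

$$C(J,b)=\sum_{a\notin\mathcal F}p_J(a)T(a,b),\qquad J,b\in\mathcal F.$$

Its rank is at most $M^N-|\mathcal F|$. By (8), the off-diagonal entries of each row sum to at most $1/3$, whereas

$$C(J,J)\ge\frac5{12}-\frac16\cdot\frac25=\frac7{20}>\frac13.$$

Thus $C$ is strictly diagonally dominant and has rank $|\mathcal F|$. It follows that $|\mathcal F|\le M^N/2$.

At half of the sites or more, some UE is therefore away from its best cell with discounted probability above $1/6$. By (4), this event costs at least $\eta^*/(2N)$ per slot. The total loss is at least $\eta^*/(24N)$. ∎

## VI. DISCUSSION OF THE BOUNDS

**Constants:** Proposition 1 is exact, and gives $0.828$, $0.618$ and $0.5$ for $M=2$, $5$ and $9$. The upper bound of Theorem 2 is also nontrivial for every $M$. The other bounds are scaling laws with unoptimized constants. The upper bound of Theorem 1 is below one only when $\ln M>100K$, and the lower bound of Theorem 2 needs thousands of cells.

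**Blockage model:** The lower bounds cover independent links, but the upper bounds use mutually exclusive LOS events. The upper bound of Theorem 1 extends to independent links if the report names only one uniformly chosen LOS cell, or none.

To see this, give cell $j$ LOS probability $(1+z)\vartheta$ and every other cell $\vartheta$. The empty report has the same probability at every site, so its transitions can be included in $q$. Then $\sum_jd_j\le z'q$, where $z'\to z$ as $\vartheta\to0$, and (5) is unchanged. We have not determined the ratio for independent links with full reports.

**Speed:** The constructed policies switch very slowly and assume a fixed site. They establish what each class can achieve in the long run. We do not claim that training finds them, or that they perform well at the discount factor $0.9$ used in [1].

## VII. CONCLUSION

For conditionally i.i.d. rates, with full-slot interruptions and no power sharing, we have bounded the worst-case cost of memoryless HO. Cell-symmetric policies retain a fraction $2/(1+\sqrt M)$ of the optimal long-run throughput. Using the serving cell as a counter raises the fraction to $\Theta(1/\sqrt{\ln M})$. Using the load broadcast as a timer raises it to $1-\Theta(1/N)$ when $M/\ln M\ge N^3$, and centralized memoryless control cannot improve the order of this loss. The broadcast thus has value as memory even when there is no load to balance.

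## APPENDIX: PROOF OF LEMMA 2

We use the notation of Section II. Let $X$ be the irreducible walk that steps from $v$ to $a$ with probability proportional to $\phi_{(a,v)}$. For a pair $f$, the function

$$u_f=\frac{g_f-g_f(b_f)}{R_f}$$

is harmonic for $X$ outside $\{a_f,b_f\}$. It equals one at $a_f$ and zero at $b_f$, so $0\le u_f\le1$. Fix a state $v$ and define

$$A_{ef}=u_f(a_e)-u_f(v).$$

**Lemma 3:** For every set $S$ of $k$ pairs, the principal submatrix $A_S$ satisfies $|\det A_S|\le(2\mathrm e)^k$.

*Proof:* We show that $A_S$ has good approximations of every rank. Let $\sigma_f\ge0$ be the hitting time of $\{a_f,b_f\}$. For $I\subseteq S$ with $|I|=m\ge1$, put $\tau=\min_{f\in I}\sigma_f$ and

$$\hat A_{ef}=\mathbb E_{a_e}u_f(X_\tau)-u_f(v),\qquad e,f\in S.$$

Since $X_\tau$ takes at most $2m$ values, $\hat A$ has rank at most $2m$. Optional stopping gives $u_f(a_e)=\mathbb E_{a_e}u_f(X_{\tau\wedge\sigma_f})$. Hence

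$$|A_{ef}-\hat A_{ef}|\le\Pr\nolimits_{a_e}(\sigma_f<\tau)\le1.$$

Choose $I$ uniformly among the $m$-subsets of $S$. For a fixed trajectory, order $S$ by $\sigma_f$, breaking ties arbitrarily. Every $f$ with $\sigma_f<\tau$ precedes the first member of $I$, and the expected number of pairs preceding that member is $(k-m)/(m+1)$. Summing over the $k$ rows, some $I$ satisfies

$$\|A_S-\hat A\|_F^2\le\frac{k^2}{m+1}.$$

The same bound holds for $m=0$ with $\hat A=0$, because $|A_{ef}|\le1$.

Let $s_1\ge\dots\ge s_k$ be the singular values of $A_S$. Applying the Eckart–Young theorem with $m=\lceil i/2\rceil-1$ gives $\sum_{l\ge i}s_l^2\le2k^2/i$. Therefore

$$\sum_{i=1}^ki^2s_i^2=\sum_{i=1}^k(2i-1)\sum_{l\ge i}s_l^2\le4k^3.$$

By the arithmetic–geometric mean inequality, $k!\prod_is_i\le(2k)^k$. Since $k!\ge(k/\mathrm e)^k$, the claim follows. ∎

We now prove Lemma 2. Put $\psi_f=p(a_f)d(f)$ and

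$$L'=L+\sum_f\psi_f\chi_f\delta_{a_f}^\top.$$

The balance equations for $p'$ state that $L'(p'/p)=0$.

Let $D_w$ and $D'_w$ be the determinants of $L$ and $L'$ with row and column $w$ deleted. By the matrix-tree theorem, they are the total weights of spanning trees directed toward $w$, with edge weights $\phi$ and $\phi+\psi$ respectively. By the Markov chain tree theorem [12], the vectors $(D_w)$ and $(D'_w)$ span the respective kernels. Thus $D_w$ equals a constant $D>0$, we have $D'_w\ge D$, and

$$\frac{p'(v)}{p(v)}=\frac{D'_v}{\sum_wp(w)D'_w}\le\frac{D'_v}D.\tag{9}$$

With row and column $v$ deleted, the inverse of $L$ maps $\chi_f$ to $g_f-g_f(v)$. Sylvester's determinant identity then gives

$$\frac{D'_v}D=\det\big(I+A\operatorname{diag}(\psi_fR_f)\big)=\sum_S\det A_S\prod_{f\in S}\psi_fR_f,$$

where $S$ ranges over all sets of pairs. By Lemma 3, this is at most

$$\prod_f(1+2\mathrm e\,\psi_fR_f)\le\exp\Big(2\mathrm e\sum_f\psi_fR_f\Big).$$

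Together with (9), this proves Lemma 2. ∎
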